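\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\g}{\mathbf g}
\newcommand{\rr}{\mathbf r}
\newcommand{\err}{\boldsymbol\varepsilon}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\EE}{\mathbb E}

\title{One Client Suffices: A Short Proof of Stationarity for\\ Fisher-Weighted Model Merging in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning with few communication rounds depends on how well the server merges the client models. The FedFiOT algorithm of Nguyen et al.\ permutes the neurons of each client and then averages every coordinate with Fisher weights. Its main guarantee bounds the average squared gradient of the training loss. The existing proof passes through two arithmetic means, one before alignment and one after, and controls the dispersion of the clients about them.

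We give a shorter proof that uses neither mean. A uniformly random client performs one step of biased stochastic gradient descent on the global loss, and the merged model is nearly as good as that client. One second-moment estimate controls both comparisons. The argument yields the original inequality with its stated constants. It also permits a learning rate four times as large, needs no independence between clients, and extends to partial participation.
\end{abstract}

\section{Introduction}

In federated learning (FL), clients train on their own data and a server combines the resulting models \citep{mcmahan}. Plain averaging can combine unrelated neurons, and it ignores which parameters matter to which client. FedFiOT \citep{nguyen} addresses both problems by choosing neuron permutations and merged weights through one Fisher-weighted quadratic objective. The main theorem of that paper, its Theorem~2, is a nonconvex stationarity bound over communication rounds. Its other theorem concerns the inner layer-wise solver and plays no part in this bound.

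The difficulty in the analysis is that alignment can move a model far in parameter space. The new global model therefore need not be a small perturbation of the old one. \citet{nguyen} connect their losses through four Taylor expansions, along the chain
\[
\text{broadcast}\ \to\ \text{mean of uploads}\ \to\ \text{uploads}\ \to\ \text{mean of aligned uploads}\ \to\ \text{merge}.
\]
This route requires one noise estimate for the mean and another for the deviations from it. Both are derived from independence between clients.

The usual reward for following the mean of $K$ clients is a $K$-fold reduction of the noise variance $\sigma^2$. The FedFiOT bound has no such reduction. For learning rate $\eta$ and smoothness $L_f$, its right-hand side contains
\[
\frac{8L_f\eta\sigma^2}{K}+6L_f\eta\Bigl(1-\frac1K\Bigr)\sigma^2\ \ge\ 6L_f\eta\sigma^2 ,
\]
which is enough to pay for the noise of a single client. We therefore use the chain
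\[
\text{broadcast}\ \to\ \text{one random upload}\ \to\ \text{merge}.
\]
The mean also serves in the original proof as a competitor in the server's objective. We give that role to the exact gradient step, whose distance from an upload is just that client's own error. No estimate then involves the noise of two different clients. Our contributions are as follows:
\begin{itemize}
\item We prove the FedFiOT stationarity theorem in full from two short lemmas, with no averaged model, dispersion lemma, or cross-client covariance computation (Section~\ref{sec:theory} and Appendix~\ref{app:proofs}).
\item The same proof gives a slightly sharper bound and relaxes the condition on $E$ local steps from $\eta E\le1/(4L_f)$ to $\eta E\le1/L_f$. It also covers correlated and sampled clients (Section~\ref{sec:stationarity}).
\end{itemize}

\section{Related Works}

\subsection{Neuron Alignment and Fisher Merging}

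\citet{singh} and \citet{fedma} match neurons before averaging. \citet{matena} weight parameters by their Fisher information, and \citet{fedfisher} study this weighting in one-shot FL. FedFiOT combines the two operations. To our knowledge, the proof of \citet{nguyen} is the only earlier proof of its stationarity bound.

We keep several ideas from that proof and derive each one where it is used. These are the split of a local update into heterogeneity, noise and drift, the use of loss invariance to pass through the alignment, and the conversion of Fisher cost into Euclidean distance. We also follow it in subtracting uniform weights from Fisher weights, absorbing the next gradient by Young's inequality, and bounding the last gradient by the optimality gap. What we change is the choice of points being compared.

\subsection{Local SGD and Biased Gradients}

Standard analyses of local stochastic gradient descent (SGD) follow the averaged iterate and bound the clients' deviation from it \citep{stich,yu,khaled}. Replacing the mean by a more convenient reference point is a familiar step in such bounds; \citet{stich} uses the last synchronized model. \citet{fednova} show that nonuniform aggregation weights can cause a nonvanishing error. The descent computation in our Lemma~\ref{lem:client} is that of \citet[Lemma~2]{ajalloeian} for biased SGD. For uniform weights, the first step of our Lemma~\ref{lem:merge} is the standard Jensen inequality for weakly convex functions.

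\section{The FedFiOT Algorithm}
\label{sec:algorithm}

We describe the algorithm as it is analyzed by \citet{nguyen}, with full participation and unquantized uploads. Unmarked norms are Euclidean, and $\|x\|_A^2:=x^\top Ax$.

\subsection{Federated Setup and Local Training}

There are $K$ clients with losses $\cL_k:\mathbb R^d\to\mathbb R$, and the global loss is $\cL:=\frac1K\sum_k\cL_k$. Training starts from a fixed model $\W^{(0)}$. Within round $t$ we abbreviate $\W:=\W^{(t)}$ and $\W^+:=\W^{(t+1)}$, and we drop the round index from client quantities. Client $k$ computes
\[
\W_{k,0}=\W,\qquad \W_{k,e+1}=\W_{k,e}-\eta\,\g_{k,e}\quad(0\le e<E),
\]
where $\g_{k,e}$ is a stochastic gradient of $\cL_k$ at $\W_{k,e}$. It uploads $\W_k:=\W_{k,E}$ and a diagonal Fisher estimate $\widetilde{\mathbf F}_k\succeq0$.

\subsection{Alignment and Aggregation}

Fix a damping parameter $\lambda>0$. Let $\mathcal P$ be the set of $d\times d$ permutation matrices that relabel hidden neurons. For $\bPi_{1:K}\in\mathcal P^K$, the server's objective is
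\[
\cJ(\X,\bPi_{1:K}):=\sum_{k=1}^K\|\X-\bPi_k\W_k\|^2_{\widehat{\mathbf F}_k},
\qquad
\widehat{\mathbf F}_k:=\bPi_k(\widetilde{\mathbf F}_k+\lambda I)\bPi_k^\top .
\]

\paragraph{Aggregation rule.}
Given the permutations, the server minimizes $\cJ$ over $\X$. In each coordinate $c$, it thus sets
\begin{equation}
[\W^+]_c=\sum_{k=1}^K\omega_{k,c}\,[\bPi_k\W_k]_c,
\qquad
\omega_{k,c}:=\frac{[\widehat{\mathbf F}_k]_{cc}}{\sum_{k'}[\widehat{\mathbf F}_{k'}]_{cc}}.
\label{eq:aggregate}
\end{equation}

\paragraph{Selection rule.}
The server finds candidate permutations by a layer-wise search, whose details are irrelevant here. It falls back on the identity alignments $\mathbf I=(I,\dots,I)$ if their merge has a smaller objective. From now on, $\bPi_{1:K}$ denotes the permutations finally selected. By construction,
\begin{equation}
\cJ(\W^+,\bPi_{1:K})\le\cJ(\X,\mathbf I)\qquad\text{for every }\X\in\mathbb R^d.
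\label{eq:select}
\end{equation}

\section{Theoretical Analysis}
\label{sec:theory}

We first compare a random upload with the broadcast model, then compare the merge with the uploads, and finally sum over rounds. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Analysis of a Single Round}

\paragraph{Assumptions.}
The hypotheses below are those of \citet{nguyen}, except that we omit independence of the mini-batches across clients.

\begin{assumption}[Losses and Stochastic Gradients]
\label{as:opt}
Every $\nabla\cL_k$ is $L_f$-Lipschitz, and $\cL\ge\cL^\star$. Conditionally on the randomness before its local step, $\g_{k,e}$ has mean $\nabla\cL_k(\W_{k,e})$ and variance at most $\sigma^2$. Also $\|\g_{k,e}\|\le G$ almost surely, and $\frac1K\sum_k\|\nabla\cL_k(\X)-\nabla\cL(\X)\|^2\le\zeta^2$ for all $\X$.
\end{assumption}

\begin{assumption}[Symmetry and Fisher Range]
\label{as:fisher}
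We have $\cL_k(\bPi\X)=\cL_k(\X)$ for all $k$, all $\X$, and all $\bPi\in\mathcal P$. In every round, the diagonal entries of each $\widetilde{\mathbf F}_k$ lie in $[0,F_{\max}]$.
\end{assumption}

The symmetry condition is a standing hypothesis of the original analysis. It expresses that relabeling hidden neurons does not change the function computed by the network. We use the same two parameters as that analysis,
\[
\kappa:=\frac{F_{\max}+\lambda}{\lambda},
\qquad
\beta^{(t)}:=\max_{k,c}|K\omega_{k,c}-1|.
\]

\paragraph{Progress of a random client.}
Put $\gamma:=\eta E$, $\g:=\nabla\cL(\W)$ and $\g^+:=\nabla\cL(\W^+)$. Define the error $\err_k$ of client $k$, relative to an exact gradient step, by
\begin{equation}
\W_k=\W-\gamma(\g+\err_k).
\label{eq:error}
\end{equation}
Let $i$ be uniform on $\{1,\dots,K\}$ and independent of training; it is used only in the analysis. Write $\EE_t$ for the expectation over $i$ and round $t$, given all earlier rounds. Set
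\[
D:=\frac{L_f\eta(E-1)G}{2},
\qquad
Q:=\frac32\Bigl(\zeta^2+\frac{\sigma^2}{E}\Bigr)+3D^2 .
\]

\begin{lemma}[Descent at a Random Client]
\label{lem:client}
Under Assumption~\ref{as:opt}, if $0<\gamma\le1/L_f$, then $\EE_t\|\err_i\|^2\le Q$ and
\[
\EE_t\,\cL(\W_i)\le\cL(\W)-\frac\gamma2\|\g\|^2+\frac\gamma2D^2+\frac{L_f\gamma^2}{2}Q .
\]
\end{lemma}

For a random client, heterogeneity is simply more mean-zero noise. Only the drift along the local trajectory creates a bias, and its size is at most $D$.

\paragraph{Cost of the merge.}
The next inequality holds for every realization of the uploads and Fisher estimates, so these may depend on each other arbitrarily.

\begin{lemma}[The Merge Compared with the Uploads]
\label{lem:merge}
Under Assumptions~\ref{as:opt} and~\ref{as:fisher}, if $\gamma>0$ and $\beta^{(t)}\le\beta_{\max}$, then
\[
\cL(\W^+)\le\frac\gamma4\|\g^+\|^2+\frac1K\sum_{k=1}^K\Bigl[\cL(\W_k)+\kappa\Bigl(\frac{L_f\gamma^2}{2}+\gamma\beta_{\max}^2\Bigr)\|\err_k\|^2\Bigr].
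\]
If $K=1$, one may replace $\kappa$ by $0$.
\end{lemma}

The proof expands the loss once, around the merge, and tests the selection rule at $\W-\gamma\g$. Each term of the sum involves only one client, so Lemma~\ref{lem:client} controls its average.

\subsection{Stationarity across Rounds}
\label{sec:stationarity}

Let $\Delta:=\cL(\W^{(0)})-\cL^\star$ and $\mathcal R_{\mathrm{loc}}:=\zeta^2+(1-\frac1K)\frac{\sigma^2}{E}+D^2$.

\begin{theorem}[Stationarity Bound for FedFiOT]
\label{thm:main}
Let Assumptions~\ref{as:opt} and~\ref{as:fisher} hold. Suppose that $0<\eta E\le1/L_f$ and that $\beta^{(t)}\le\beta_{\max}$ in all rounds. Then, for every $T\ge1$,
\begin{equation}
\frac1{T+1}\sum_{t=0}^T\EE\|\nabla\cL(\W^{(t)})\|^2
\le\frac{4\Delta}{\gamma(T+1)}+2D^2+\bigl[2L_f(1+\kappa)\gamma+4\kappa\beta_{\max}^2\bigr]Q,
\label{eq:sharp}
\end{equation}
where $\kappa$ may be replaced by $0$ if $K=1$. Consequently, for every $K\ge1$,
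\begin{equation}
\begin{aligned}
\frac1{T+1}\sum_{t=0}^T\EE\|\nabla\cL(\W^{(t)})\|^2
\le{}&\frac{4\Delta}{\eta ET}+\frac{8L_f\eta\sigma^2}{K}+\frac32L_f^2\eta^2(E-1)^2G^2\\
&+\bigl[6L_f(1+\kappa)\eta E+12\kappa\beta_{\max}^2\bigr]\mathcal R_{\mathrm{loc}} .
\end{aligned}
\label{eq:original}
\end{equation}
\end{theorem}

Inequality~\eqref{eq:original}, restricted to $\eta E\le1/(4L_f)$ and independent clients, is exactly Theorem~2 of \citet{nguyen}. For $K\ge2$, our proof shows that its term $8L_f\eta\sigma^2/K$ can be deleted.

\paragraph{Partial participation.}
Suppose each round uses a fresh uniformly random set of $m$ clients. The server then sums over that set, and $m$ replaces $K$ in the definition of $\beta^{(t)}$. Draw $i$ uniformly from the set. Given the earlier rounds, $i$ is still uniform on $\{1,\dots,K\}$, so the proof of Lemma~\ref{lem:client} is unchanged. Lemma~\ref{lem:merge} is deterministic and applies to the $m$ uploads. Hence \eqref{eq:sharp} holds with the same right-hand side.

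\section{Conclusion}

The FedFiOT stationarity bound follows from a biased SGD step at one random client and a single comparison between the merge and the uploads. The argument uses the server only through \eqref{eq:aggregate} and \eqref{eq:select}, so it applies to any alignment search followed by those two rules. Like the original bound, it gives no linear speedup in the number of clients.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Proofs}
\label{app:proofs}

Since $\nabla\cL$ is $L_f$-Lipschitz, integrating it along a segment gives the usual Taylor bound
\begin{equation}
\bigl|\cL(\X+\mathbf v)-\cL(\X)-\langle\nabla\cL(\X),\mathbf v\rangle\bigr|\le\frac{L_f}{2}\|\mathbf v\|^2 .
\label{eq:taylor}
\end{equation}
All expectations below are finite, because \eqref{eq:aggregate} gives $\|\W^+\|_\infty\le\|\W\|_\infty+\gamma G$.

\begin{proof}[Proof of Lemma~\ref{lem:client}]
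By \eqref{eq:error},
\[
\err_k=\underbrace{\nabla\cL_k(\W)-\g}_{\mathbf h_k}
+\underbrace{\frac1E\sum_{e=0}^{E-1}\bigl(\g_{k,e}-\nabla\cL_k(\W_{k,e})\bigr)}_{\mathbf z_k}
+\underbrace{\frac1E\sum_{e=0}^{E-1}\bigl(\nabla\cL_k(\W_{k,e})-\nabla\cL_k(\W)\bigr)}_{\mathbf d_k}.
\]
From $\|\W_{k,e}-\W\|\le\eta eG$ we get $\|\mathbf d_k\|\le\frac1E\sum_eL_f\eta eG=D$. Given $i$ and the earlier rounds, $\mathbf h_i$ is fixed and $\mathbf z_i$ is the average of $E$ martingale differences, each of variance at most $\sigma^2$. Since $\sum_k\mathbf h_k=0$, it follows that
\[
\EE_t(\mathbf h_i+\mathbf z_i)=0,\qquad \EE_t\|\mathbf h_i+\mathbf z_i\|^2\le\zeta^2+\sigma^2/E .
\]
Thus $\mathbf b:=\EE_t\err_i$ has norm at most $D$, and $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$ gives $\EE_t\|\err_i\|^2\le Q$. In particular, $\EE_t\|\g+\err_i\|^2\le\|\g+\mathbf b\|^2+Q$. Now \eqref{eq:taylor} at $\W$ and $L_f\gamma\le1$ yield
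\begin{align*}
\EE_t\,\cL(\W_i)-\cL(\W)
&\le-\gamma\langle\g,\g+\mathbf b\rangle+\frac\gamma2\|\g+\mathbf b\|^2+\frac{L_f\gamma^2}{2}Q\\
&=-\frac\gamma2\|\g\|^2+\frac\gamma2\|\mathbf b\|^2+\frac{L_f\gamma^2}{2}Q. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Put $\rr_k:=\bPi_k\W_k-\W^+$. Symmetry gives $\cL(\W_k)=\cL(\W^++\rr_k)$, and \eqref{eq:aggregate} gives $\sum_k\omega_{k,c}\,r_{k,c}=0$ for each coordinate $c$. Summing \eqref{eq:taylor} at $\W^+$ over the clients, we obtain
\begin{align*}
\sum_k\bigl(\cL(\W^+)-\cL(\W_k)\bigr)
&\le\sum_{k,c}(K\omega_{k,c}-1)\,g^+_c\,r_{k,c}+\frac{L_f}{2}\sum_k\|\rr_k\|^2\\
&\le\frac{K\gamma}{4}\|\g^+\|^2+\Bigl(\frac{\beta_{\max}^2}{\gamma}+\frac{L_f}{2}\Bigr)\sum_k\|\rr_k\|^2 .
\end{align*}
The second line applies $\beta_{\max}|xy|\le\gamma x^2/4+\beta_{\max}^2y^2/\gamma$ to each term. Next, \eqref{eq:select} at $\X=\W-\gamma\g$ and the range of the Fisher entries give
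\[
\lambda\sum_k\|\rr_k\|^2\le\cJ(\W^+,\bPi_{1:K})\le\cJ(\W-\gamma\g,\mathbf I)\le\lambda\kappa\gamma^2\sum_k\|\err_k\|^2 .
\]
Substitute this bound and divide by $K$. If $K=1$, then $\rr_1=0$, so $\kappa$ may be replaced by $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f_t:=\EE\,\cL(\W^{(t)})$ and $a_t:=\EE\|\nabla\cL(\W^{(t)})\|^2$, and put
\[
B:=2D^2+\bigl[2L_f(1+\kappa)\gamma+4\kappa\beta_{\max}^2\bigr]Q .
\]
The average over $k$ in Lemma~\ref{lem:merge} is an expectation over $i$, so the two lemmas give
\[
\frac\gamma2a_t-\frac\gamma4a_{t+1}\le f_t-f_{t+1}+\frac\gamma4B\qquad(0\le t<T).
\]
By \eqref{eq:taylor}, $\cL^\star\le\cL(\X-\gamma\nabla\cL(\X))\le\cL(\X)-\frac\gamma2\|\nabla\cL(\X)\|^2$ for all $\X$, so also $\frac\gamma2a_T\le f_T-\cL^\star$. Adding these $T+1$ inequalities yields $\frac\gamma4\sum_{t=0}^Ta_t\le\Delta+\frac\gamma4TB$, which proves \eqref{eq:sharp}.

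To deduce \eqref{eq:original}, note that $2D^2=\frac12L_f^2\eta^2(E-1)^2G^2$. If $K\ge2$, then $Q\le3\mathcal R_{\mathrm{loc}}$, and \eqref{eq:original} follows term by term. If $K=1$, replace $\kappa$ by $0$ in \eqref{eq:sharp}. Its last term becomes $2L_f\gamma Q\le6L_f\gamma\mathcal R_{\mathrm{loc}}+3L_f\eta\sigma^2$, and \eqref{eq:original} follows again.
\end{proof}

\end{document}
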